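# The "Sparse Candidate" Algorithm with Exact Maximization Can Take Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sparse Candidate algorithm learns a Bayesian network by alternating two steps. It nominates $k$ candidate parents for each variable, and then finds the best network that uses only these candidates. The score never decreases, so the process ends. We ask how long this can take.

We consider the algorithm with exact maximization, started from the empty network, on variables with a large but constant number of values. Our lower bounds hold for every fixed $k\ge2$, for each of the three original nomination measures, and for both the MDL score and the BDe score with a uniform prior. There are datasets with $n$ variables and polynomially many instances on which the algorithm takes $2^{\Omega(\sqrt n)}$ iterations, although every candidate graph has a cluster tree with bounded clusters. Predicting the final score is PSPACE-hard under Turing reductions. With $N$ instances and $O(\log N)$ variables, $N/(\log N)^{O(1)}$ iterations can each raise the score by at least one, which is optimal up to the logarithmic factors. In contrast, the number of iterations is polynomial for $k=1$, and quasi-polynomial for MDL when the candidate graphs have bounded strongly connected components.

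## 1 Introduction

Finding a Bayesian network of maximum score is NP-hard [3], and a common response is to shorten the list of possible parents of each variable. The Sparse Candidate algorithm of Friedman, Nachman and Pe'er [8] does this repeatedly. Its **Restrict** step uses the current network to nominate $k$ candidates per variable. Its **Maximize** step finds the best network within these candidates. The authors prove that the score is monotone, and hence that the loop stops. They also prove that Maximize takes polynomial time when the candidate graph has a cluster tree with bounded clusters. In their experiments on the alarm network, they report three iterations per run.

It is natural to hope that these results combine into a polynomial bound for the whole algorithm when the clusters are small. What is missing is a bound on the number of iterations. Later work has clarified the cost of one maximization under structural restrictions [9, 14], the cost of greedy search under assumptions on the generating network [18], and the difficulty that Restrict has with correlation-immune dependencies [13]. We know of no nontrivial lower bound on the number of iterations.

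For other iterative methods, exponential runs and PSPACE-hardness are familiar. Examples include local search [16] and the $k$-means method [17, 19]. Hill-climbing can be exponentially slow even on valued constraints of bounded pathwidth [5, 12]. These results do not transfer, for two reasons. First, Maximize is a global optimization, and can jump over a long sequence of local moves. Second, the constructions rely on numbers of exponentially different magnitudes. In our setting the numbers are not ours to choose. Each one is the score of a table of counts, and the table has constant size.

In this paper we show that the hoped-for bound is false. We make the algorithm, with exact maximization and from the empty network, execute a program at the rate of one step per iteration. The mechanism is the one used in [8, Example 4.1] to motivate iterating: once a parent is in place, a redundant candidate gives way to a weaker but more useful one. For every fixed $k\ge 2$, all three measures of [8], and the MDL and uniform-prior BDe scores, we obtain the following on variables with a constant number of values.

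- A dataset of polynomial size can force $2^{\Omega(\sqrt n)}$ iterations, followed by one that raises the score by $\Omega(nN)$. Stopping early therefore loses a constant fraction of the whole range of scores (Theorem 5.6).
- Approximating the final score to within a small constant times $nN$ is PSPACE-hard under Turing reductions (Theorem 5.7).
- The number of iterations that each gain at least one can be almost linear in the number $N$ of instances. It can be almost $\sqrt N$ when the instances are sampled independently from a suitable distribution that depends on $N$ (Theorem 5.2).

Section 2 fixes the algorithm and the scores. Section 3 turns a program into a distribution, and Section 4 follows the algorithm on data that resemble this distribution. Section 5 constructs the data and proves the lower bounds. Section 6 gives upper bounds that show which features of the construction are needed. We conclude in Section 7.

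## 2 Background: Scores and Candidates

The data consist of $N$ complete instances of $n$ variables, each with at most $r$ values. We write $\hat P$ for the empirical distribution, and $\hat H,\hat I$ for entropy and mutual information under $\hat P$. Logarithms are natural.

The score of a directed acyclic graph is a sum of one term for each *family*, that is, a variable $V$ together with its parents $\mathbf{Pa}(V)$. In terms of the counts $N_{v,\mathbf{pa}}$ and $N_{\mathbf{pa}}$, the MDL term is
$$\sum_{v,\mathbf{pa}}N_{v,\mathbf{pa}}\ln N_{v,\mathbf{pa}}-\sum_{\mathbf{pa}}N_{\mathbf{pa}}\ln N_{\mathbf{pa}}-\frac{\ln N}{2}\cdot(\text{number of parameters}).$$
For BDe [10] we use a uniform prior with any fixed rational equivalent sample size; the experiments of [8] use ten. The BDe term is
$$\sum_{v,\mathbf{pa}}\ln\Gamma(N_{v,\mathbf{pa}}+\alpha)-\sum_{\mathbf{pa}}\ln\Gamma(N_{\mathbf{pa}}+\alpha')+\text{constant}.$$
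Here the constant and the positive rationals $\alpha,\alpha'$ depend only on the numbers of values in the family. Both scores are unchanged if values are renamed. For fixed $r$ and a bounded number of parents, Stirling's formula gives in both cases
$$\mathrm{Score}(V\mid\mathbf{Pa}(V))=-N\hat H(V\mid\mathbf{Pa}(V))+O(\log N).\tag{1}$$

Let $\hat P_G$ be the distribution of the network with graph $G$ and maximum-likelihood parameters. The three measures proposed in [8] for the relevance of $U$ to $V$ are
$$\begin{aligned}
M_{\rm Disc}(V,U)&=D_{KL}\big(\hat P(V,U)\,\|\,\hat P_G(V,U)\big),\\
M_{\rm Shield}(V,U)&=\hat I(V;U\mid\mathbf{Pa}(V)),\\
M_{\rm Score}(V,U)&=\mathrm{Score}(V\mid\mathbf{Pa}(V)\cup\{U\}).
\end{aligned}$$
We assume that the measures are computed exactly. "The algorithm" always means the procedure in Figure 1. Ties in either step may be broken arbitrarily.

> Let $G_0$ be the empty graph. For $t=1,2,\dots$:
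>
> **Restrict.** For each $V$, let $C(V)$ consist of its parents in $G_{t-1}$, completed to size $k$ by the other variables of highest measure. Let $H_t$ have an edge $U\to V$ for each $U\in C(V)$.
>
> **Maximize.** Let $G_t$ be an acyclic subgraph of $H_t$ of maximum score.
>
> Stop if $\mathrm{Score}(G_t)=\mathrm{Score}(G_{t-1})$.

Figure 1: The Sparse Candidate algorithm with exact maximization

A *cluster tree* of $H_t$ is a tree of sets of variables, called clusters. Each $\{V\}\cup C(V)$ must lie in some cluster, and the clusters that contain a given variable must form a subtree.

## 3 Turning a Program into a Distribution

Throughout Sections 3–5, $k\ge2$ is fixed.

### 3.1 Units

Each variable is a string of bits. Our distribution $P$ is a product of independent *units*, each of which supplies one bit to each of a few variables.

- A *link* consists of two fair bits that agree with probability $3/4$. In a *tuned link* they agree with a chosen probability $\theta\in[3/4,9/10]$.
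- A *fork* on $(X,A,D)$ gives $A$ a fair bit, and gives $X$ and $D$ copies of it that are independently correct with probability $3/4$.
- A *parity* consists of $k+1$ bits whose sum is even with probability $3/4$, and which are uniform given this sum modulo 2.

We measure information in multiples of $\iota\approx0.1308$, the mutual information of a link. The information $I(V;\mathbf S)$ is a sum over the units of $V$. A link contributes $1$ if its other end is in $\mathbf S$. A tuned link likewise contributes a number in $[1,3)$. A parity contributes $1$ if all its other members are in $\mathbf S$, and $0$ otherwise. In a fork, $I(X;A)=I(X;A,D)=1$ and $I(X;D)=\kappa$, where $0.24<\kappa<0.25$.

**Example 3.1:** Let $X$ have ten forks $(X,A,D)$, one link to $D$, and three links to $B$. Suppose that it has room for two candidates. The values $I(X;\cdot\mid\mathbf{Pa}(X))$ are as follows.

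| $\mathbf{Pa}(X)$ | $A$ | $D$ | $B$ | Candidates |
|---|---|---|---|---|
| $\emptyset$ | $10$ | $1+10\kappa>3.4$ | $3$ | $A,D$ |
| $\{A\}$ | – | $1$ | $3$ | $A,B$ |
| $\{B\}$ | $10$ | $1+10\kappa$ | – | $A,B$ |

We will arrange that, from the second iteration on, $D$ is a descendant of $X$, so that it occupies a slot but cannot be used. The edge $B\to X$ is then on offer exactly when it, or the edge $A\to X$, is already present. We call $A\to X$ a *gate* and $B\to X$ its *payload*. ∎

### 3.2 Programs and Switches

Fix an alphabet $\Sigma$ of size $s\ge2$ containing a symbol $\#$, and a finite set $Q$ of states. Constants may depend on $k$, $s$, $|Q|$ and the score.

**Definition 3.2:** A *program* of length $m$ specifies, for each position $i\le m$, a set $\mathcal T_i\subseteq Q\times\Sigma\times\Sigma\times Q$ and parameters $\theta(i,y)\in[3/4,9/10]$ for $y\in\Sigma$. A word $y\in\Sigma^m$ is a *successor* of $x\in\Sigma^m$ if there are states $z_0,\dots,z_m$ with $(z_{i-1},x_i,y_i,z_i)\in\mathcal T_i$ for all $i$.

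A *run* is a sequence of distinct words $x^0,\dots,x^T$, with $T\ge1$, such that:

- for $t<T$, the word $x^t$ contains no $\#$, and $x^{t+1}$ is its only successor;
- $x^T$ has no successor, and either equals $\#^m$ (the run *accepts*) or contains no $\#$. ∎

The network will hold two words, in registers $0$ and $1$. In each iteration one register has its gates off and is frozen, while the other is overwritten by the successor of the frozen word. The construction uses only the program and the words $x^0,x^1$.

For each position $i$, register $p$ and symbol $x$, there is a variable called the *cell* $(i,p,x)$. It has two *switches*, a gate and a payload. Position $i$ also has the following *labels*. Each label permits certain switches and carries a bonus $\beta$.

| Label | Permitted switches | $\beta$ |
|---|---|---|
| *regular*: $(p,z,x,y,z')$, for $p\in\{0,1\}$ and $(z,x,y,z')\in\mathcal T_i$ | the $s$ gates of the cells $(i,p,\cdot)$; the payloads of $(i,p,x)$ and $(i,1-p,y)$ | 0 |
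| *init* | the gates of $(i,0,x^0_i)$ and $(i,1,x^1_i)$ | 2 |
| *fin* | the payloads of $(i,0,\#)$ and $(i,1,\#)$ | 1 |

Each label has a variable called its *controller*, which has one switch. Cells and controllers together are called *heads*. The following pairs of switches *conflict*:

1. those of two controllers at the same position;
2. those of two regular labels at adjacent positions that disagree on $p$ or on the state they share;
3. that of a controller, and any gate or payload at its position that its label does not permit.

Each switch is in at least one conflict and in at most a constant number. Two switches of cells never conflict.

### 3.3 Variables and Their Units

A switch will be an edge into its head, and a conflict will be a directed cycle, as in Karp's reduction to feedback arc set [11]. The difficulty is that the algorithm must build the rest of each cycle by itself, starting from the empty graph.

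**Wires.** We add variables called *wires*, each with one or two *proper parents*.

- Each head $X$ has a wire $Y_X$ with proper parent $X$, and a wire $Z_X$ with proper parent $Y_X$.
- Let a switch conflict with $d$ switches, whose heads are $X_1,\dots,X_d$. It gets its own wires $J_1,\dots,J_d$. The proper parents of $J_i$ are $Z_{X_i}$ and, if $i>1$, also $J_{i-1}$. We call $J_d$ the *tail* of the switch.
- For a cell $X$, let $A_X$ and $B_X$ be the tails of its gate and payload. There is a wire $D_X$ with proper parents $Z_X$ and $A_X$.

The *module* of a head $X$ consists of $Y_X$, $Z_X$, the wires of its switches, and $D_X$ if $X$ is a cell.

**Bases.** Each head or wire $V$ has a private *base* of variables $R_0,\dots,R_k$, $K_1,\dots,K_k$ and $E_1,\dots,E_k$. Some of the $K_j$ are declared *fillers* of $V$. For a head, the fillers and switches together number $k$. For a wire, the fillers and proper parents together number $k$, and are called its *designated parents*.

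The following edges are *structural*:

- in each base, $R_i\to K_j$ for $i\ne j$, and $K_i\to E_j$ for all $i,j$;
- the edges from fillers to heads;
- the edges from designated parents to wires, except the edges $X\to Y_X$.

They form an acyclic graph of bounded depth. Put $w=33s+(k+1)^2$, and define
$$\lambda(V)=w\cdot(1+\text{length of the longest structural path from }V),\qquad \lambda^*=w+\max_V\lambda(V).$$
Thus $\lambda(U)\ge\lambda(V)+w$ for each structural edge $U\to V$, and $\lambda(X)=w$ for each head $X$.

**Units.** The distribution $P$ consists of:

1. $\lambda(V)$ links on each structural edge $U\to V$;
2. in each base, $\lambda^*$ links on each pair $R_i,R_j$, and one link on each pair $R_i,E_j$;
3. for each wire, $\lambda^*$ parities on the wire and its designated parents;
4. for each head $X$, one link between $X$ and $Y_X$;
5. for each cell $X$, the units of Example 3.1 on $X,A_X,B_X,D_X$;
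6. between each controller and its tail, one tuned link and $30s+\beta-10\gamma$ links, where $\gamma\le s$ is the number of gates that its label permits.

The tuned link of a regular label $(p,z,x,y,z')$ at position $i$ has parameter $\theta(i,y)$. Those of *init* and *fin* have parameter $\theta(i,\#)$. The units in items 5 and 6 give any one head information less than $33s$.

Finally, we pad all variables with independent fair bits to a common length $\rho$ that depends only on $k,s,|Q|$. There are $n=\Theta(m)$ variables, each uniform on $r=2^\rho$ values.

## 4 Following the Iterations

### 4.1 From Data to Information

Call a set of at most $k+1$ variables *simple* if at most one tuned link has both ends in it.

**Definition 4.1:** The data are *accurate* if $N\ge m^2$, all parameters $\theta$ lie in an interval of length $\eta/m$, and $\hat P$ is within $\eta/m$ of $P$ on every assignment to a simple set. Here $\eta>0$ is the constant chosen in the next lemma. ∎

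Let $\tau$ be the information of a tuned link with the smallest parameter in use. The *value* of a graph is $\sum_V I(V;\mathbf{Pa}(V))$, computed under $P$ in multiples of $\iota$, with every tuned link counted as if it had information $\tau$.

**Lemma 4.2:** *For a small enough constant $\eta$, large $m$ and accurate data, the following hold for every acyclic graph $G$ whose families are simple.*

1. *$(\mathrm{Score}(G)+nN\ln r)/(\iota N)$ is within $1/10$ of the value of $G$.*
2. *If $\{V,U\}\cup\mathbf{Pa}(V)$ is simple, then $M_{\rm Disc}(V,U)$ and $M_{\rm Shield}(V,U)$ are within $\iota/10$ of what they would be if $\hat P=P$. Moreover, $(M_{\rm Score}(V,U)-\mathrm{Score}(V\mid\mathbf{Pa}(V)))/N$ is within $\iota/10$ of $I(V;U\mid\mathbf{Pa}(V))$.*

**Proof:** Every assignment to $k+1$ variables has $P$-probability at least a positive constant. Entropies and conditional probabilities on simple sets therefore have error $O(\eta/m)$. Replacing the information of a tuned link by $\tau$ has the same error. We sum over $O(m)$ families and apply (1), noting that $n\log N/N\to0$. This proves everything except the claim on $M_{\rm Disc}$.

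Let $P_G$ be the network whose conditional tables come from $P$. Coupling the variables in topological order shows that $\hat P_G$ is within $O(n\eta/m)=O(\eta)$ of $P_G$ in total variation. The distribution $P_G$ is a product over units, so its pair probabilities are bounded below by a constant. The divergence thus has error $O(\eta)$. ∎

We assume from now on that $m$ is large and the data are accurate. For each candidate set found below, $\{V\}\cup C(V)$ meets at most one tuned link. By induction, the algorithm therefore consults only simple sets. Any comparison that has margin more than $1/5$ under $P$ is then decided the same way on the data. So we may calculate with $P$, and treat $M_{\rm Score}$ as $M_{\rm Shield}$.

Under $P$, the discrepancy is also a sum over units. A parity is either reproduced exactly by $P_G$ or replaced by independent fair bits. Since $k\ge2$, it contributes nothing to any pair. The bits of links and forks remain fair under $P_G$, by symmetry. Hence only links and forks shared by $V$ and $U$ contribute to $M_{\rm Disc}(V,U)$. A link contributes its information if its ends are non-adjacent, and $0$ if they are adjacent.

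### 4.2 The First Iteration

A base is *settled* if its edges are its structural edges together with an acyclic tournament on $R_0,\dots,R_k$, and no edge enters it.

**Lemma 4.3:** *In $G_1$, all bases are settled and all filler edges are present. Every wire has exactly its designated parents, except that the edges $X\to Y_X$ are missing. Apart from fillers, a controller has its tail as its parent, and a cell $X$ has the parents $A_X,D_X$.*

**Proof:** On the empty graph, candidates are ranked by pairwise information, to which parities contribute nothing. As $\lambda$ drops by at least $w$ along structural edges, the nominations are as follows.

- Each $R_i$ nominates the other $R_j$, and each $K_j$ or $E_j$ nominates its structural parents.
- $Y_X$ nominates its fillers and $Z_X$. Every other wire nominates its designated parents.
- A controller nominates its fillers and its tail. A cell $X$ nominates its fillers, $A_X$ and $D_X$.

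The only cycles of $H_1$ lie within the sets $\{R_0,\dots,R_k\}$ and $\{Y_X,Z_X\}$. Every edge of $H_1$ adds at least $1$ to the value, whichever other edges are present. So all edges on no cycle are taken, and the $R_i$ form a tournament. The edge $Y_X\to Z_X$ completes the parities of $Z_X$ and is worth $\lambda(Z_X)+\lambda^*$. Its reverse is worth only $\lambda(Z_X)$. ∎

### 4.3 Later Iterations

A graph is *standard* if all bases are settled, every wire has exactly its designated parents, and the parents of each head are its fillers and the tails of some of its switches. These switches are said to be *on*.

**Lemma 4.4:** *A standard graph is acyclic if and only if no two conflicting switches are on.*

**Proof:** For two conflicting switches, there is a path of wires from the head of each to the tail of the other. If both are on, there is a cycle.

Conversely, suppose that no two conflicting switches are on. A cycle avoids the bases and must contain a head. Let $X,X'$ be consecutive heads on it, possibly equal. The cycle enters $X'$ through a switch that is on and conflicts with a switch of $X$. If $X$ were a controller, its only switch would also be on, since the cycle enters $X$. This is excluded. So all heads on the cycle are cells. But switches of cells do not conflict. ∎

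**Lemma 4.5:** *For every $t\ge2$, the graph $G_t$ is standard. In $H_t$, every wire has its designated parents as candidates, and all filler edges, gates and controller switches are available. No payload is available in $H_2$. For $t\ge3$, a payload is available exactly when it or its gate is on in $G_{t-1}$.*

**Proof:** By induction, $G_{t-1}$ is $G_1$ or is standard. A variable with $k$ parents keeps them as its candidates. We examine the others.

*The variables $R_i$.* Under $M_{\rm Shield}$, each nominates the other $R_j$. Under $M_{\rm Disc}$, the only variables with positive measure are $E_1,\dots,E_k$, and the free slots are filled from these.

*The wires $Y_X$, for $t=2$.* There is one free slot. Given the fillers, $M_{\rm Shield}$ is $1+\lambda^*$ for $X$, $\lambda(Z_X)$ for $Z_X$, and $0$ for all others. The discrepancy is $1$ for $X$ and $0$ for all others. In both cases $X$ is nominated.

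*Controllers that are off.* The tail has measure at least $20s$, and all others have measure at most $1$.

*Cells.* A cell $X$ with a free slot does not have $D_X$ as a parent. The edge $A_X\to D_X$ is present. If the gate is on, $P_G$ reproduces the forks exactly. If it is off, the bit of $X$ in each fork is independent of the other two under $P_G$. Thus both measures take the values in Example 3.1, and all other variables have measure at most $1$. This proves the claims on $H_t$.

We turn to Maximize. No edge of $H_t$ enters a base. So each base is optimized separately, and all filler edges are taken. An edge $E_j\to R_i$ would force the omission of a structural edge, because there is a path $R_i\to K_l\to E_j$ for $l\ne i$. The omission costs at least $w$, whereas all edges $E_j\to R_i$ together are worth at most $k(k+1)$. So the bases remain settled.

Suppose that a wire in the module of $X$ lacks a designated parent. Give all wires of this module their designated parents, and remove all parents of $X$ other than its fillers. Every cycle of $H_t$ through the module passes through $X$, so the result is acyclic. We gain at least $\lambda^*$ from parities and lose less than $33s$, which contradicts optimality.

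Hence all wires have their designated parents. In particular, for each cell the path $X\to Y_X\to Z_X\to D_X$ is present, and the edge $D_X\to X$ is not. ∎

Assign each wire and base to the position of the head that it serves. Every candidate of a variable then lies at the same or an adjacent position. Taking three consecutive positions as a cluster gives a cluster tree, valid for all $H_t$, whose clusters have constant size.

### 4.4 The Simulation

Suppose that, in an acyclic standard graph, every position has a regular controller on, together with all the switches that it permits. The labels then share one index $p$, and they spell a word $x$ in register $p$ and a successor $y$ of $x$ in register $1-p$. We say that the graph *shows* $y$.

The data *favor progress* if, for $1\le t<T$, every graph that shows $x^{t+1}$ scores higher than every graph that shows $x^t$ and has the same edges in the bases.

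**Proposition 4.6:** *Suppose that the data are accurate and favor progress. Then $G_{t+2}$ shows $x^t$ for $1\le t\le T$, and each of the first $T+2$ iterations raises the score. All graphs that show a word have the same value $v_0$. If the run accepts, iteration $T+3$ raises the score by at least $(m-1)\iota N$, and the final value is $v_0+m$. Otherwise the final value is $v_0$.*

**Proof:** In a standard graph, the contributions of switches to the value add up. A gate contributes $10$, a payload $3$, and a controller $30s+\tau+\beta-10\gamma$. Define the *earnings* of a position as the total contribution of its switches, minus $30s+\tau$. With a controller on, the earnings are
$$\beta+3\cdot(\text{number of payloads on})-10\cdot(\text{number of permitted gates off}).$$
With no controller on, they are less than $26s-30s<0$. A graph that shows a word earns $6$ at every position, which gives the common value $v_0$.

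In each case below, some feasible graph attains the largest possible earnings at all positions at once. Any shortfall is at least $1$, so the graph chosen by Maximize attains them too.

*Iteration 2.* No payload is available. The largest earnings are $2$, so every position turns on *init* and its two gates.

*Iteration 3.* The available payloads spell $x^0$ in register $0$ and $x^1$ in register $1$. Since $x^0$ has no $\#$, the label *fin* earns at most $4$. So $G_3$ earns $6$ everywhere and shows a word. As $x^0$ is not a successor of $x^1$, this word is $x^1$.

*Iteration $t+3$.* Let $G_{t+2}$ show $x^t$ with index $p$. All payloads of register $p$ are available. In register $1-p$, only those that spell $x^t$ are available.

If $x^t$ has no $\#$, the largest earnings are again $6$, and $G_{t+3}$ shows a word. With index $p$ this word must be $x^t$. With index $1-p$ it can be any successor of $x^t$, and nothing else. For $t<T$, the data favor the second option, and $G_{t+3}$ shows $x^{t+1}$. For $t=T$ there is no successor, and all later graphs show $x^T$.

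If $x^t=\#^m$, then *fin* earns $7$ at every position, in this and every later iteration. The value rises by $m$, and Lemma 4.2 bounds the gain in score.

Finally, in each of the first $T+2$ iterations the previous graph is feasible but not optimal, so the score rises. ∎

The candidate sets also change in each of these iterations. The alternative stopping rule of [8], which waits for the candidates to repeat in consecutive iterations, therefore stops no sooner.

## 5 Lower Bounds

We now supply data that favor progress. Our programs are driven by a binary counter, a device that Orponen [15] used to make symmetric Hopfield networks carry out long computations. In all results of this section, the number of values per variable and the size of the clusters are bounded by constants.

### 5.1 Datasets with Exact Statistics

Let $q\ge m^2$, and let the parameters be $\theta(i,y)=j(i,y)/q$ for integers $j(i,y)$. Every unit other than a tuned link is a function of a constant number of private fair coins. For a tuned link with parameter $j/q$, let the tail's bit be a private coin, and let the controller's bit agree with it exactly when $\omega<j$. Here $\omega\in\{0,\dots,q-1\}$ is shared by all tuned links.

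There are $O(m)$ coins, and any $k+1$ variables depend on at most $u=O(1)$ of them. We use a standard $u$-wise independent sample space [1]. Take all polynomials of degree less than $u$ over a field of characteristic two and size $O(m)$, and let each coin be one bit of the value at its own point. This gives $L=m^{O(1)}$ coin vectors. We choose the same $L$ for all programs with the same $m,s,|Q|$.

The *exact dataset* has one instance for each coin vector and each $\omega$, so $N=Lq$. If only one end of a tuned link lies in a set of variables, its private coin hides $\omega$. Hence $\hat P=P$ on every simple set.

**Lemma 5.1:** *On the exact dataset, a graph that shows $y$ has score $\sum_i g(j(i,y_i))$, plus a term that depends only on its edges in the bases. Here*
$$g(j)=\sum_{c\in\mathcal C}\big[f(cj)+f(c(q-j))\big],$$
*where $f(z)=z\ln z$ for MDL and $f(z)=\ln\Gamma(z+\alpha)$ for BDe. The multiset $\mathcal C$ consists of a constant number of positive integers with sum $L$, and depends only on $k,m,s,|Q|$. For $3q/4\le j\le9q/10$, the increments $\delta_j=g(j+1)-g(j)$ are increasing and at least $1$.*

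**Proof:** Wires always have the same families. At each position, one cell has both switches on, $s-1$ have only the gate on, one has only the payload on, and $s-1$ have neither. Cells in the same state have the same table of counts, up to renaming values. So the total score of the cells is exactly constant.

It remains to find the gain from turning on a regular controller. Each has $20s$ links to its tail, so their tables differ only through $j$. Fix all bits of the family except the controller's tuned bit, and let $c$ be the number of coin vectors that produce them. The two corresponding counts are $cj$ and $c(q-j)$. The counts of the parents, and the score with the switch off, do not depend on $j$. This gives the formula.

Both functions $f$ are convex, and $f'(z)=\ln z+\text{constant}+o(1)$. So $g$ is convex, and for large $m$,
$$\delta_j\ge\sum_{c\in\mathcal C}c\,\big[f'(cj)-f'(c(q-j))\big]\ge L(\ln3-o(1))\ge1.\qquad∎$$

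A *counter* with $b$ bits is a program whose positions form $b$ blocks. All positions of block $h$ hold bit $h$ of a number. The run counts from $0$ to $2^b-1$ and then moves to $\#^m$, so $T=2^b$. A constant number of states suffices: they record the carry, and whether this is the last step.

Suppose that changing block $h$ from $0$ to $1$ adds $W_h$ to the score, where
$$W_1>0\quad\text{and}\quad W_{h+1}\ge2W_h.\tag{2}$$
Then each increment of the counter gains $W_h-\sum_{l<h}W_l\ge W_1$, for some $h$. We always give $\#$ a strictly larger parameter than all other symbols, so that the last step gains as well.

### 5.2 Few Variables and Many Instances

In practice one would stop when an iteration gains less than, say, $1$. By (1), all scores lie in an interval of length $O(nN)$, so at most $O(nN)$ iterations gain this much. For $n=O(\log N)$ this crude bound is nearly attained.

**Theorem 5.2:** *Fix $k\ge2$, and a measure and a score from Section 2. Each of the following holds for infinitely many $N$, with $O(\log N)$ variables that have a constant number of values.*

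1. *There is a dataset of $N$ instances on which the algorithm of Figure 1 performs $N/(\log N)^{O(1)}$ iterations that each gain at least $1$.*
2. *There is a distribution, depending on $N$, such that on $N$ independent samples it performs $\Omega(\sqrt N/\log^3N)$ such iterations with probability $1-o(1)$.*

**Proof:** Use a counter with $m$ blocks of length one. Let $q=4\lceil m2^m/\eta\rceil$ and $j_0=3q/4$, and put
$$j(i,0)=j_0,\qquad j(i,1)=j_0+2^{i-1},\qquad j(i,\#)=j_0+2^m.$$

The exact dataset is accurate. By Lemma 5.1, the numbers $W_i=g(j_0+2^{i-1})-g(j_0)$ satisfy (2) with $W_1\ge1$. The bases are optimized separately and never lose score. By Proposition 4.6, each of the iterations $4,\dots,2^m+3$ gains at least $1$. Since $2^m\le N\le2^mm^{O(1)}$, part 1 follows.

For part 2, draw $N=m^64^m$ samples from the same $P$. By Hoeffding's inequality and a union bound, with probability $1-m^{O(1)}e^{-2m}$ all frequencies on $k+1$ variables have error at most $\sqrt{m/N}$. The data are then accurate. By (1), every score is within
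$$O(m\sqrt{mN}+m\log N)=O(m^{4.5}2^m)$$
of $-N\sum_VH(V\mid\mathbf{Pa}(V))$, where the entropies are taken under $P$.

The information of a tuned link, in nats, is convex in $\theta$ with slope at least $\ln3$. The calculation following (2) therefore shows that each step of the counter raises the latter expression by at least $N/q=\Omega(m^52^m)$. This exceeds the error, so the data favor progress. We get $2^m=\sqrt N/m^3$ iterations that each gain at least $1$. ∎

### 5.3 Polynomially Many Instances

When $N$ is polynomial in $m$, condition (2) for a long counter requires exponentially small gains. We obtain them by cancellation among many families. Let $q=8m^3$.

**Lemma 5.3:** *For large $m$, one can find in polynomial time integers $j_1<\dots<j_m$ in $[3q/4,7q/8)$, with $j_m+2-j_1\le\eta q/m$, such that all subset sums of $\delta_{j_1},\dots,\delta_{j_m}$ are distinct.*

**Proof:** For MDL,
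$$e^{\delta_j/L}=\frac{(j+1)^{j+1}(q-j-1)^{q-j-1}}{j^j(q-j)^{q-j}}.$$
Call $j$ *good* if $j+1$ is prime.

For BDe, write $\alpha=a/a'$ in lowest terms. Then
$$e^{\delta_j}=\prod_{c\in\mathcal C}\frac{\prod_{\nu=cj}^{c(j+1)-1}(a'\nu+a)}{\prod_{\nu=c(q-j-1)}^{c(q-j)-1}(a'\nu+a)}.$$
Let $c^*=\max\mathcal C$. Call $j$ *good* if $a'\nu+a$ is prime for some $\nu$ with $c^*j\le\nu<c^*(j+1)$.

In both cases, the prime that makes $j$ good is a factor of the numerator for $j$. It exceeds every factor of the denominator for $j$, and every factor in the fractions for smaller indices in $[3q/4,7q/8)$. Consequently, two different sets of good indices have different sums: look at the prime of the largest index in their symmetric difference.

There are $\Omega(q/\log m)$ good indices in the range. For MDL this is the prime number theorem. For BDe, the prime number theorem for the fixed progression $a\bmod a'$ [6] gives $\Omega(c^*q/\log(c^*q))$ suitable values of $\nu$. Each index accounts for at most $c^*=m^{O(1)}$ of them.

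Cut the range into $O(m)$ intervals of length at most $\eta q/(2m)$. One of them contains $\Omega(m^2/\log m)\ge m$ good indices. All numbers involved are of size $m^{O(1)}$, so we can find them by direct search. ∎

For $U\subseteq\{1,\dots,m\}$, write $\delta(U)=\sum_{l\in U}\delta_{j_l}$.

**Definition 5.4:** A *ladder* of height $b$ consists of subsets $U_h,U'_h\subseteq\{1,\dots,b\}$, for $h\le b$, such that the numbers $W_h=\delta(U_h)-\delta(U'_h)$ satisfy (2). ∎

**Lemma 5.5:** *Ladders of every height $b\le m$ exist.*

**Proof:** Let $S_b$ be the set of the $2^b$ distinct sums $\delta(U)$ with $U\subseteq\{1,\dots,b\}$. Given $S_h$ with at least $2^h$ elements, let $\delta(U_h)$ and $\delta(U_h')$ be its largest and smallest elements. Halve the interval between them, and let $S_{h-1}$ consist of the elements in the more populous half. It has at least $2^{h-1}$ elements and diameter at most $W_h/2$. Since $S_1$ has at least two elements, $W_1>0$. ∎

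**Theorem 5.6:** *Fix $k\ge2$, and a measure and a score from Section 2. For infinitely many $n$, there is a dataset of $N=n^{O(1)}$ instances over $n$ variables, with a constant number of values each, on which the algorithm of Figure 1 performs $2^{\Omega(\sqrt n)}$ improving iterations, followed by one that raises the score by $\Omega(nN)$. All its candidate graphs have a common cluster tree with clusters of constant size.*

**Proof:** Take a ladder of height $b$, and a counter with $b$ blocks of length $b$, so that $m=b^2$. If $i$ is the $l$-th position of block $h$, put
$$j(i,1)=j_l+\mathbf 1[l\in U_h],\qquad j(i,0)=j_l+\mathbf 1[l\in U'_h],\qquad j(i,\#)=j_m+2.$$
The exact dataset is accurate by Lemma 5.3, and has $m^{O(1)}$ instances. By Lemma 5.1, changing block $h$ from $0$ to $1$ adds exactly $W_h$ to the score. So the data favor progress. Now apply Proposition 4.6, with $T=2^b$ and $n=\Theta(b^2)$. The cluster tree is that of Section 4.3. ∎

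### 5.4 Predicting the Outcome

We can run a Turing machine alongside the counter. This does not immediately give a reduction, because the proof of Lemma 5.5 takes exponential time to find a ladder. We get around this by having the algorithm find its own ladders: a ladder of height $h$ buys enough computation to find one of height $h+1$.

**Theorem 5.7:** *Fix $k\ge2$, and a measure and a score from Section 2. For some $\varepsilon>0$, the following is PSPACE-hard under polynomial-time Turing reductions: given a list of $N$ instances, estimate to within $\varepsilon nN$ the score of the network returned by the algorithm of Figure 1. This holds even when the number of values per variable and the cluster sizes of all candidate graphs are bounded by suitable constants.*

**Proof:** Fix a deterministic one-tape machine $\mathcal M$ that, depending on its input, either evaluates a quantified Boolean formula in polynomial space or carries out the procedure of Lemma 5.5. A halted configuration of $\mathcal M$ repeats. The alphabet and states of our programs depend only on $\mathcal M$.

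Given a formula, choose a large $b$, polynomial in its length, such that $\mathcal M$ evaluates it within $b$ cells and fewer than $2^b$ steps. Put $m=b^3$. This fixes $q$, $L$, $\mathcal C$ and $j_1,\dots,j_m$ for all queries.

*Using a ladder.* Suppose that we know a ladder of height $h\le b$. Consider words that consist of the $h$-bit counter of Theorem 5.6, a configuration of $\mathcal M$ on $b^3-b^2$ cells, and padding. A step increments the counter and advances $\mathcal M$ by one move. When the counter is full, the successor is $\#^m$ if a prescribed cell holds a prescribed symbol. Otherwise there is no successor. A constant number of states can check all of this. Outside the counter, we use $j(i,\#)=j_m+2$, and $j(i,y)=j_1$ for all other symbols.

The exact dataset can be written down in polynomial time. It is accurate and favors progress. By Proposition 4.6 and Lemma 4.2, the final score is within $\iota N/10$ of one of two numbers that we can compute in advance and that differ by $m\iota N$. For small $\varepsilon$, one query thus tells us whether the run accepts. With $O(m)$ queries we learn the whole configuration of $\mathcal M$ after $2^h-1$ moves.

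*Finding the next ladder.* For height $h+1\le b$, the procedure of Lemma 5.5 enumerates the $2^{h+1}$ subsets $O(b)$ times. Its input has $O(b\log m)$ bits. It stores only the ladder and a few subsets and counters, since each set $S_l$ is determined by its two extreme elements.

Each test in the procedure asks for the sign of a combination of the $\delta_{j_l}$ with bounded integer coefficients. By the formulas in Lemma 5.3, this is a comparison of two products of $m^{O(1)}$ integers of $O(\log m)$ bits. The factors can be generated when needed. The product of a list of integers is computable in space logarithmic in the length of the input [4]. A test therefore needs $O(\log m)$ extra space and $m^{O(1)}$ time.

Thus $\mathcal M$ finds the next ladder in $2^hm^{O(1)}$ moves, using $O(b^2)\le b^3-b^2$ cells. We follow this computation to its end, $2^h-1$ moves at a time, with $m^{O(1)}$ queries.

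We start with the ladder $U_1=\{1\}$, $U'_1=\emptyset$ of height one, and climb to height $b$. A final batch of queries evaluates the formula. ∎

## 6 Upper Bounds

Theorem 5.6 uses at least two candidates per variable, and candidate graphs with large strongly connected components. We show that the first feature is necessary, and that for MDL the second is too. Both propositions hold for any Restrict step that keeps the current parents.

**Proposition 6.1:** *For $k=1$, exact maximization and any decomposable score, the algorithm stops within $n^3+1$ iterations from the empty graph.*

**Proof:** Give the edge $U\to V$ the weight $\mathrm{Score}(V\mid U)-\mathrm{Score}(V\mid\emptyset)$. Replace the weights by integers in $[-n^2,n^2]$, preserving signs, order and equalities. The cycles of $H_t$ are disjoint, so its acyclic subgraphs are the independent sets of a matroid. The independent sets of maximum weight depend only on the signs and order of the weights. An iteration that raises the score therefore raises the total integer weight. This total starts at $0$ and never exceeds $n^3$. ∎

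The next bound uses a theorem of Baker and Wüstholz [2], in the form given by Etessami, Stewart and Yannakakis [7]. Let $a_1,\dots,a_d\ge2$ and $b_1,\dots,b_d$ be integers, and suppose that $\Lambda=\sum_ib_i\ln a_i\ne0$. Then, for a constant $C(d)$,
$$\ln|\Lambda|\ge-C(d)\cdot\ln\max\{e,|b_1|,\dots,|b_d|\}\cdot\prod_i\max\{1,\ln a_i\}.$$

**Proposition 6.2:** *Use the MDL score, and fix $k$, $r$ and $c$. Suppose that either Maximize is exact and every strongly connected component of every $H_t$ has at most $c$ variables, or Maximize is replaced by hill-climbing from the current graph with strictly improving edge additions, deletions and reversals. Then the number of iterations is at most $n\cdot\exp(O((\log N)^{d'}))$, for a constant $d'$.*

**Proof:** In the first case, the components are optimized independently [8, Proposition 5.2]. None of them loses score, and in an improving iteration one of them gains. In the second case, an improving iteration contains an improving move. Either way, its gain is at least a positive change in the total score of at most $\max\{c,2\}$ families.

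Twice such a change has the form $\sum_{i\le d}b_i\ln a_i$, with $d=O(1)$, $a_i\le N$ and $|b_i|=O(N)$. It is therefore at least $\exp(-O((\log N)^{d+1}))$. The total gain is $O(nN)$. ∎

## 7 Conclusion

The analysis in [8] shows that the Sparse Candidate algorithm terminates, and that small clusters make each maximization easy. We have shown that, with exact maximization and any fixed $k\ge2$, these results cannot be combined into a polynomial bound on the number of iterations. Unless $\mathrm P=\mathrm{PSPACE}$, no other method reaches the same output in polynomial time.

The results also separate the two decompositions studied in [8]. For MDL with fixed $k$ and $r$, bounded strongly connected components guarantee quasi-polynomial convergence, while bounded clusters allow $2^{\Omega(\sqrt n)}$ iterations. In the same setting, replacing exact maximization by plain hill-climbing gives a quasi-polynomial bound. A more thorough search within each iteration can thus make the number of iterations much larger.

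Several questions remain. Our variables have a very large constant number of values, and we do not know whether binary variables suffice. Neither our lower bounds nor Proposition 6.2 cover the tabu search used in the experiments of [8]. Finally, the exponential bound relies on exact counts. For independently sampled data we have only the weaker bound of Theorem 5.2, and we do not know whether the expected number of iterations is then polynomial in $n$ and $N$.
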